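# The cost of an unknown weight in the Yao–Liou–Kang algorithms: the exponent 7/6 for deterministic methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou and Kang approximate the minimum-norm common solution of a fixed point problem and an equilibrium problem by averaging two mappings with a weight. Every weight gives convergence, but the speed depends on it. Suppose that some weight and some regularization parameter give an accurate point of their net, which their explicit iteration approximates in order $n$ steps. We determine the cost of not knowing these parameters. For fixed accuracy and step size in an infinite-dimensional Hilbert space, order $n^{7/6}$ evaluations are necessary and sufficient for deterministic methods. The lower bound holds even for affine mappings on the whole space, with only the weight unknown. The upper bound holds under the original hypotheses, given a bound on the norm of the solution and on its distance from the starting point. It uses no metric projection.

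**MSC:** 47J25; 47H09; 65J15; 90C60

**Keywords:** minimum-norm solution; equilibrium problem; nonexpansive mapping; oracle complexity; lower bound

## 1 Introduction

This paper concerns the cost of finding the point $x^*\in\Gamma$ with
$$\|x^*\|=\min_{x\in\Gamma}\|x\|,\qquad \Gamma=\operatorname{Fix}(S)\cap EPA. \tag{1.1}$$
Here $S$ is a nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space $H$. The set $EPA$ consists of the points $z\in C$ satisfying
$$F(z,y)+\langle Az,y-z\rangle\ge0,\qquad\forall y\in C,$$
where $F$ is a monotone bifunction and $A$ is $\alpha$-inverse-strongly monotone.

Fix $r\in(0,2\alpha)$, put $\kappa=r/(2\alpha)$, and let $T_r$ be the resolvent of $F$. For $0<t<1-\kappa$ and $0<\mu<1$, Yao, Liou and Kang [1] define $x_{t,\mu}$ as the solution of
$$x=\mu Sx+(1-\mu)T_r\big((1-t)x-rAx\big). \tag{1.2}$$
They prove that $x_{t,\mu}\to x^*$ as $t\to0$, for every weight $\mu$. We ask whether a method can do as well as the best weight without being told what it is. There are two reasons for asking.

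**Reason 1** Suitable parameters give a cheap algorithm. The right side of (1.2) is a contraction with constant $1-(1-\mu)t$. Iterating it is the explicit algorithm of [1], with the regularization parameter held at $t$. If $(1-\mu)t\ge1/n$, then $O(n)$ steps approximate $x_{t,\mu}$ to any fixed accuracy.

**Reason 2** An unsuitable weight can square the cost. Let $C=H=\mathbb C$ and $F=0$, and put
$$S=(1-\kappa)I+\kappa N_1,\qquad A=\frac{I-N_0}{2\alpha}, \tag{1.3}$$
where $N_1$ and $N_0$ are the rotations about $x^*=1$ through small angles $\omega$ and $-\omega$. For $(1-\mu)t=1/n$, equation (1.2) gives
$$|x_{t,\mu}-x^*|=\big|1+\kappa n\big(1-\cos\omega-\mathrm i(2\mu-1)\sin\omega\big)\big|^{-1}.$$
To reach a fixed accuracy, $n$ must be of order $\omega^{-1}$ if $\mu=1/4$, and of order $\omega^{-2}$ if $\mu=1/2$.

We now recall the closest earlier work. The scheme (1.2) follows the equilibrium algorithms of Combettes and Hirstoaga [2] and Takahashi and Takahashi [3]. It was obtained by removing a projection from an algorithm of Yao and Liou [4]. These papers prove convergence and do not compare weights.

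For one nonexpansive mapping, Halpern's iteration [5] attains a residual of order $1/n$; see Sabach and Shtern [6] and Lieder [7]. Diakonikolas [8] gave near-optimal parameter-free methods based on it. Park and Ryu [9] proved an exactly matching lower bound, and Jang and Ryu [10] recently showed that higher derivatives do not help. Bounds for one mapping cannot answer our question, since with known parameters the cost is $O(n)$. The cost of unknown parameters has been studied in other settings, by Arjevani and Shamir [11] for oblivious gradient methods and by Carmon and Hinder [12] for stochastic convex optimization.

**Remark 1.1** We measure the accuracy of the net by the gap in the objective of (1.1),
$$E(t,\mu)=\|x^*\|^2-(1-t)\|x_{t,\mu}\|^2.$$
Proposition 3.1 shows that
$$\|x_{t,\mu}-x^*\|^2\le E(t,\mu)\le2\|x^*\|\,\|x_{t,\mu}-x^*\|+t\|x^*\|^2. \tag{1.4}$$
Thus, for small $t$, the gap is small exactly when $x_{t,\mu}$ is near $x^*$. For $n>1/(1-\kappa)$, the best gap available at cost of order $n$ is
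$$E_n=\inf\{E(t,\mu):\ 0<t<1-\kappa,\ 0<\mu<1,\ (1-\mu)t\ge1/n\}.$$

Suppose that a point $x_0\in C$ and a bound $R$ on $\|x^*\|$ and $\|x_0-x^*\|$ are given. Fix $0<\varepsilon<1/4$. We prove two results.

* Let $H$ be infinite-dimensional and $n$ large. For every deterministic method using at most $\varepsilon^{4/3}(\kappa n)^{7/6}/200$ evaluations, there is an affine instance with $E_n\le\varepsilon R^2$ on which its error is at least $(1-2\sqrt\varepsilon)R$ (Theorem 3.3).
* A deterministic method that sweeps through the weights finds $\hat x$ with $\|\hat x-x^*\|^2\le E_n+\varepsilon R^2$ in $O_{\varepsilon,\kappa}(n^{7/6})$ evaluations (Theorem 3.5).

So no deterministic method matches the best tuned algorithm of [1] within a constant or polylogarithmic factor. The exact factor is of order $n^{1/6}$. To our knowledge, both bounds are new.

The lower bound uses the resisting oracle of Nemirovski and Yudin [13] and shift operators, as in [9]. It also uses a pair of matrices familiar from the Calogero–Moser system [14]. The new step combines them so that about $n^{1/3}$ weights are candidates for being the good one, and too few evaluations cannot exclude them all.

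## 2 Preliminaries

A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. If $N_0$ and $N_1$ are nonexpansive on $H$, then the mappings in (1.3) have these respective properties.

The bifunction $F:C\times C\to\mathbb R$ satisfies the usual conditions, for all $x,y,z\in C$:

(H1) $F(x,x)=0$;

(H2) $F(x,y)+F(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

An *evaluation* is one value of $S$ or $A$ at a point of $C$, or one value of $T_r$. A *deterministic method* receives $\alpha,r,n,\varepsilon,R,x_0$. Its queries and its output $\hat x\in H$ are arbitrary functions of these data and of the earlier answers. All other computation is free.

**Lemma 2.1** ([2]) *For each $x\in H$ there is exactly one $z=T_rx\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover,*
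$$\|T_rx-T_ry\|^2\le\langle T_rx-T_ry,x-y\rangle,\qquad\forall x,y\in H.$$

**Lemma 2.2** (Hilbert's inequality, [15, Section 8.12]) *The $m\times m$ matrix $K$ with $K_{lj}=1/(l-j)$ for $l\ne j$ and $K_{jj}=0$ has operator norm at most $\pi$.*

The first estimate in the next lemma and its proof by a potential are known [7–9]. We include the argument because the second estimate depends on it.

**Lemma 2.3** *Let $W:C\to C$ be nonexpansive, $z\in\operatorname{Fix}(W)$ and $v_0\in C$. Put $v_i=\frac1{i+1}v_0+\frac i{i+1}Wv_{i-1}$. Then, for $k\ge1$,*
$$\|v_k-Wv_k\|\le\frac2k\|v_k-v_0\|,\qquad\|v_k-z\|^2\le\|v_0-z\|^2-\frac13\|v_k-v_0\|^2.$$

*Proof* Write $g_i=v_i-Wv_i$ and $d_i=v_i-v_0$. Then $(i+1)d_i=i(d_{i-1}-g_{i-1})$, so
$$d_i-d_{i-1}=-\frac{d_i}i-g_{i-1}=-\frac{d_{i-1}+ig_{i-1}}{i+1}.$$
Nonexpansiveness gives $\|g_i-g_{i-1}\|^2\le2\langle g_i-g_{i-1},d_i-d_{i-1}\rangle$. Use the first expression for $d_i-d_{i-1}$ against $g_i$ and the second against $g_{i-1}$, and multiply by $i(i+1)$. This shows that
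$$i(i+1)\|g_i\|^2+2(i+1)\langle g_i,d_i\rangle$$
is nonincreasing in $i$. It vanishes at $i=0$, so $\|g_i\|\le2\|d_i\|/i$ for $i\ge1$.

The recursion now gives $\|d_{i+1}\|\le\frac{i+1}i\|d_i\|$. Hence $\|d_i\|\ge\frac ik\|d_k\|$ for $1\le i\le k$. Put $\Delta_i=\|v_0-z\|^2-\|v_i-z\|^2$. Expanding the squared norm of the convex combination $v_i-z$ yields
$$(i+1)\Delta_i\ge i\Delta_{i-1}+\frac{i+1}i\|d_i\|^2.$$
Therefore
$$(k+1)\Delta_k\ge\frac{\|d_k\|^2}{k^2}\sum_{i=1}^ki(i+1)=\frac{(k+1)(k+2)}{3k}\|d_k\|^2.\qquad\square$$

The last lemma is a form of the standard reproducing kernel computation for subspaces invariant under the backward shift. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define $B(p_1,p_2,\dots)=(p_2,p_3,\dots)$ on $\ell^2(\mathbb R^m)$.

**Lemma 2.4** *Let $M\subset\ell^2(\mathbb R^m)$ be a finite-dimensional space of finitely supported sequences with $BM\subset M$. Let $0<\gamma<1$ and $Y_j=(\gamma e_j,\gamma^2e_j,\dots)$. Then*
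$$\sum_{j=1}^m\|P_MY_j\|^2\le\dim M.$$

*Proof* The restriction of $B$ to $M$ is nilpotent. Thus $Z=(I-\gamma B|_M)^{-1}$ has trace $\dim M$. For $p\in M$ we have $\langle p,Y_j\rangle=\gamma\langle(Zp)_1,e_j\rangle$. Since $\gamma BZp=Zp-p$,
$$\sum_j\langle p,Y_j\rangle^2\le\|Zp\|^2-\|BZp\|^2\le\|Zp\|^2-\|Zp-p\|^2=2\langle Zp,p\rangle-\|p\|^2.$$
Sum over an orthonormal basis of $M$. $\square$

## 3 Main results

An *instance* consists of data such that:

(1) $C\subset H$ is nonempty, closed and convex;

(2) $S:C\to C$ is nonexpansive, $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $F$ satisfies (H1)–(H4);

(3) $\Gamma\ne\emptyset$, $x_0\in C$, $\|x^*\|\le R$ and $\|x_0-x^*\|\le R$.

For $s\ge0$ and $\nu\in[0,1]$, define self-mappings of $C$ by
$$G_sx=T_r\big((1-s)x-rAx\big),\qquad W_\nu=\nu S+(1-\nu)G_0.$$
Each $W_\nu$ is nonexpansive and fixes $x^*$.

Two propositions precede the lower bound. The first collects the estimates for the net.

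**Proposition 3.1** *For $v\in C$ and $s\ge0$,*
$$\|G_sv-x^*\|^2\le(1-s)\|v-x^*\|^2+s\big(\|x^*\|^2-\|v\|^2\big)+\frac{s^2}{1-\kappa}\|v\|^2. \tag{3.1}$$
*Let $y=x_{t,\mu}$ and $\beta=G_ty-Sy$. Then $\mu\|\beta\|^2\le tR^2$, and for all $x\in C$ and $\nu\in[0,1]$,*
$$\frac{(1-\nu)t}2\Big((1-t)\|y\|^2+\|x-y\|^2-\|x\|^2\Big)\le\big\langle x-W_\nu x+(\mu-\nu)\beta,\ x-y\big\rangle. \tag{3.2}$$
*Moreover, (1.4) holds.*

*Proof* For $x,v\in C$, put $d=x-v$, $a=r(Ax-Av)$ and $w=G_0x-G_sv$. Lemma 2.1 gives $\|w\|^2\le\langle d-a+sv,w\rangle$, that is,
$$\|w\|^2\le\|d-a\|^2-\|d-a-w\|^2+2s\langle v,w\rangle.$$
By inverse strong monotonicity and by convexity of the squared norm, respectively,
$$\|d-a\|^2\le\|d\|^2-\frac{1-\kappa}\kappa\|a\|^2,\qquad\|d-w\|^2\le\frac{\|a\|^2}\kappa+\frac{\|d-a-w\|^2}{1-\kappa}.$$
Hence
$$\|w\|^2\le\|d\|^2+2s\langle v,w\rangle-(1-\kappa)\|d-w\|^2. \tag{3.3}$$
The right side is at most $\|d\|^2+2s\langle v,d\rangle+s^2\|v\|^2/(1-\kappa)$. Taking $x=x^*$ proves (3.1).

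Since $t<1-\kappa$, (3.1) gives $\|G_ty-x^*\|^2\le\|y-x^*\|^2+tR^2$. By (1.2),
$$\|y-x^*\|^2=\mu\|Sy-x^*\|^2+(1-\mu)\|G_ty-x^*\|^2-\mu(1-\mu)\|\beta\|^2.$$
It follows that $\mu\|\beta\|^2\le tR^2$.

Equation (1.2) also gives $y-Sy=(1-\mu)\beta$ and $y-G_ty=-\mu\beta$. As $I-S$ is monotone,
$$\langle x-Sx-(1-\mu)\beta,\ x-y\rangle\ge0. \tag{3.4}$$
Now take $v=y$ and $s=t$ in (3.3), drop its last term, and put $g=d-w=x-G_0x+\mu\beta$. We obtain
$$2\langle g,d\rangle+2t\langle y,d\rangle\ge\|g\|^2+2t\langle y,g\rangle\ge-t^2\|y\|^2.$$
Since $2\langle y,d\rangle=\|x\|^2-\|y\|^2-\|x-y\|^2$, this reads
$$\langle x-G_0x+\mu\beta,\ x-y\rangle\ge\frac t2\Big((1-t)\|y\|^2+\|x-y\|^2-\|x\|^2\Big). \tag{3.5}$$
Adding $\nu$ times (3.4) to $1-\nu$ times (3.5) proves (3.2).

The choice $x=x^*$, $\nu=\mu$ in (3.2) gives the left inequality in (1.4). The right one follows from $\|x^*\|^2-\|y\|^2\le2\|x^*\|\|y-x^*\|$. $\square$

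The second proposition constructs two linear mappings and $m$ vectors. On the $j$th vector, the transverse displacements of the two mappings cancel at the $j$th weight.

**Proposition 3.2** *Let $m\ge1$, $0<h\le1$ and $\sigma>0$ satisfy*
$$\sigma^2\ge4h,\qquad5m\sigma^2\le\sqrt h. \tag{3.6}$$
*Put $\lambda=\sqrt{\sigma^2-4h}$, $\mu_j=\frac14+\frac j{2m}$ and $\eta_j=(e_j,\sigma)$ for $1\le j\le m$. There are linear mappings $U_0,U_1:\mathbb R^m\oplus\mathbb R\to\mathbb R^m\oplus\mathbb R^m$ of norm at most one, and vectors $d_{ij}\in\mathbb R^m$, such that*
$$U_i\eta_j=\big((1+h)e_j-d_{ij},\ \lambda e_j\big),$$
$$d_{ij}\perp e_j,\qquad\|d_{ij}\|^2\le h,\qquad\mu_jd_{1j}+(1-\mu_j)d_{0j}=0.$$
*In particular, $\|\eta_j\|^2-\|U_i\eta_j\|^2\le4h$.*

*Proof* Let $K$ be the skew-symmetric matrix of Lemma 2.2. Put $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_m)$ and $\mathbf1=\sum_je_j$. Comparing entries gives
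$$K\Lambda-\Lambda K=\frac1{2m}(I-\mathbf1\mathbf1^T).$$
For $i\in\{0,1\}$, set $D_i=2m\sigma^2K(\Lambda-iI)$. Since $\|\Lambda-iI\|\le3/4$,
$$D_i+D_i^T=\sigma^2(I-\mathbf1\mathbf1^T),\qquad\|D_i\|\le\tfrac{3\pi}2m\sigma^2\le\sqrt h.$$
Let $L_i=(1+h)I-D_i/(1+h)$. For $w\in\mathbb R^m$,
$$\|L_iw\|^2\le\big((1+h)^2+h-\sigma^2\big)\|w\|^2+\sigma^2\langle\mathbf1,w\rangle^2\le(1-\lambda^2)\|w\|^2+\sigma^2\langle\mathbf1,w\rangle^2.$$
Thus $(w,\sigma\langle\mathbf1,w\rangle)\mapsto(L_iw,\lambda w)$ has norm at most one. Extend it by zero on the orthogonal complement of its domain to obtain $U_i$. The vectors
$$d_{ij}=\frac{D_ie_j}{1+h}=\frac{2m\sigma^2(\mu_j-i)}{1+h}Ke_j$$
have the stated properties. Finally, $\|U_i\eta_j\|^2\ge1+\lambda^2=\|\eta_j\|^2-4h$. $\square$

We can now prove the lower bound.

**Theorem 3.3** *Let $H$ be infinite-dimensional, $R>0$ and $0<\varepsilon<1/4$. Let $n$ be sufficiently large in terms of $\varepsilon$ and $\kappa$. For every deterministic method using at most*
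$$Q=\Big\lfloor\frac{\varepsilon^{4/3}(\kappa n)^{7/6}}{200}\Big\rfloor$$
*evaluations, there are an instance with $C=H$, $F=0$, $x_0=0$ and affine $S,A$, and a weight $\mu\in[1/4,3/4]$, such that*
$$E\Big(\frac1{(1-\mu)n},\ \mu\Big)\le\varepsilon R^2,\qquad\|\hat x-x^*\|\ge(1-2\sqrt\varepsilon)R.$$

*Proof* Here $T_r=I$, so only evaluations of $S$ and $A$ matter. We give the method both values at each query, and we may assume that it makes exactly $Q$ queries. Conjugating $S$ and $A$ by a dilation preserves their defining properties and dilates the net. We may therefore also assume that $R^2=12/\varepsilon$.

*Step 1: parameters.* Put
$$h=\frac1{\kappa n},\qquad b=\sqrt{R^2-12},\qquad\Theta=b^2+5,$$
$$\rho=\frac1{\sqrt Q},\qquad\sigma=\rho+\frac{h\Theta}\rho,\qquad m=\lceil2\sigma^2Q\rceil.$$
Note that $b>6$. Take $n$ so large that $hQ\ge1$, $4hR^2\le1$ and $4/n<1-\kappa$.

We have $\sigma^2\ge4h\Theta\ge4h$. The number $P=\sigma\sqrt Q=1+\Theta hQ$ satisfies $1\le P\le2R^2hQ$. Hence $m\le3P^2$, and
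$$5m\sigma^2\le\frac{15P^4}Q\le240R^8h^4Q^3\le\frac{240\cdot12^4}{200^3}\sqrt h\le\sqrt h.$$
So (3.6) holds, and we use the objects of Proposition 3.2.

*Step 2: answers to the queries.* Let
$$X=\mathbb R^m\oplus\ell^2(\mathbb R^m)\oplus\ell^2\oplus\mathbb R.$$
For $v=(w,p,g,0)\in X$ and $i\in\{0,1\}$, write $U_i(w,\rho)=(w',w'')$ and define
$$\Phi_iv=\big(w',\ (w'',p_1,p_2,\dots),\ (\rho,g_1,g_2,\dots),\ 0\big).$$
We construct increasing finite-dimensional spaces
$$V_l=\mathbb R^m\oplus M_l\oplus\mathbb R^l\oplus\{0\}\subset X$$
and linear isometries $J_l:V_l\to H$. Here $\mathbb R^l$ denotes the first $l$ coordinates of $\ell^2$. Start with $M_0=\{0\}$ and any $J_0$.

Suppose that the $l$th query is $u_l\in H$, and put $v_l=J_{l-1}^*u_l\in V_{l-1}$. Obtain $M_l$ from $M_{l-1}$ by adjoining the second components of $\Phi_0v_l$ and $\Phi_1v_l$. Then $\Phi_iv_l\in V_l$. Extend $J_{l-1}$ to an isometry $J_l$ that maps $V_l\ominus V_{l-1}$ into the orthogonal complement of $u_1,\dots,u_l$. Answer
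$$Su_l=(1-\kappa)u_l+\kappa J_l\Phi_1v_l,\qquad Au_l=\frac{u_l-J_l\Phi_0v_l}{2\alpha}. \tag{3.7}$$

After the method has returned $\hat x$, put $e=(0,0,0,1)$ and $V=V_Q\oplus\mathbb Re$. Extend $J_Q$ to an isometry $J:V\to H$ with $Je$ orthogonal to $u_1,\dots,u_Q$ and $\hat x$. By construction,
$$J^*u_l=v_l\qquad(1\le l\le Q). \tag{3.8}$$

*Step 3: choice of the weight.* The space $M=M_Q$ consists of finitely supported sequences and has dimension at most $2Q$. It is invariant under $B$, because $B$ maps both vectors adjoined at stage $l$ to the second component of $v_l$. Apply Lemma 2.4 with $\gamma=1/(1+h)$. There is an index $j$ with
$$\lambda^2\|P_MY_j\|^2\le\frac{2\sigma^2Q}m\le1.$$
Put $\mu=\mu_j$, and let $\mathbf1_Q=(1,\dots,1)\in\mathbb R^Q$. Define points of $V$ by
$$z=(0,\ 0,\ \rho\mathbf1_Q,\ \Theta/b),\qquad y=(e_j,\ \lambda P_MY_j,\ 0,\ b),$$
$$y_i=(1+h)y-(d_{ij},0,0,0)\qquad(i=0,1).$$
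Then
$$\|z\|^2=b^2+11+\frac{25}{b^2}\le R^2,\qquad b^2+1\le\|y\|^2\le b^2+2,\qquad\langle y,z\rangle=\Theta, \tag{3.9}$$
and
$$\mu y_1+(1-\mu)y_0=(1+h)y. \tag{3.10}$$

*Step 4: interpolation.* Fix $i\in\{0,1\}$. We claim that there is an affine nonexpansive mapping $\Psi_i:V\to V$ with
$$\Psi_iz=z,\qquad\Psi_iy=y_i,\qquad\Psi_iv_l=\Phi_iv_l\quad(1\le l\le Q). \tag{3.11}$$
The bilinear form $[\xi,\xi']=\langle\xi,\xi'\rangle-\langle U_i\xi,U_i\xi'\rangle$ is positive semidefinite. Let $w_l$ be the first component of $v_l$, and put $\xi_l=(w_l,\rho)$. We compare three kinds of inner products.

The third component of $v_l$ is supported in the first $Q-1$ coordinates, so $\langle\Phi_iv_l-v_l,z\rangle=\rho^2$. Therefore
$$\begin{aligned}\langle v_l-z,v_{l'}-z\rangle-\langle\Phi_iv_l-z,\Phi_iv_{l'}-z\rangle&=\langle w_l,w_{l'}\rangle-\langle U_i\xi_l,U_i\xi_{l'}\rangle-\rho^2+2\rho^2\\&=[\xi_l,\xi_{l'}].\end{aligned} \tag{3.12}$$

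The second components of $v_l$ and $\Phi_iv_l$ lie in $M$, so $P_M$ may be omitted in inner products with them. Since $(1+h)Y_j=(e_j,\gamma e_j,\gamma^2e_j,\dots)$, we get
$$\langle v_l,y\rangle-\langle\Phi_iv_l,y_i\rangle=\langle w_l,e_j\rangle-\langle U_i\xi_l,U_i\eta_j\rangle.$$
Also $\langle y_i-y,z\rangle=h\Theta$ and $\rho^2+h\Theta=\rho\sigma$. Hence
$$\langle v_l-z,y-z\rangle-\langle\Phi_iv_l-z,y_i-z\rangle=[\xi_l,\eta_j]. \tag{3.13}$$

Finally, $(d_{ij},0,0,0)$ is orthogonal to $y$ and $z$. By (3.9) and $h\|y\|^2\le1$,
$$\begin{aligned}\|y-z\|^2-\|y_i-z\|^2&=2h\big(\Theta-\|y\|^2\big)-h^2\|y\|^2-\|d_{ij}\|^2\\&\ge4h\ge[\eta_j,\eta_j].\end{aligned} \tag{3.14}$$

Let $c_0,\dots,c_Q$ be real numbers, and put $\xi=c_0\eta_j+\sum_{l\ge1}c_l\xi_l$. From (3.12)–(3.14),
$$\Big\|c_0(y-z)+\sum_{l\ge1}c_l(v_l-z)\Big\|^2-\Big\|c_0(y_i-z)+\sum_{l\ge1}c_l(\Phi_iv_l-z)\Big\|^2\ge[\xi,\xi]\ge0.$$
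Thus $y-z\mapsto y_i-z$ and $v_l-z\mapsto\Phi_iv_l-z$ determine a well-defined linear mapping of norm at most one on the span of these vectors. Extend it by zero on the orthogonal complement in $V$, and call the extension $\Psi_i'$. Then $\Psi_iv=z+\Psi_i'(v-z)$ satisfies (3.11).

*Step 5: the instance.* Put $N_i=J\Psi_iJ^*$, and define $S$ and $A$ by (1.3). By (3.8) and (3.11), these mappings give the answers (3.7). The method therefore returns $\hat x$ on them. Since $Jz\in\Gamma$, we have $\|x^*\|\le\|z\|\le R$, so they form an instance.

Let $t=1/((1-\mu)n)$. Then $t\le4/n<1-\kappa$. At $x=Jy$, (3.10) shows that the right side of (1.2) equals
$$x+\kappa\big(\mu N_1x+(1-\mu)N_0x-x\big)-\frac xn=x+\kappa hx-\frac xn=x.$$
Hence $x_{t,\mu}=Jy$. Since $t\|y\|^2\le4hR^2\le1$,
$$E(t,\mu)\le R^2-(b^2+1)+1=12=\varepsilon R^2.$$
On the other hand, $\langle Jy-\hat x,Je\rangle=b$. By (1.4),
$$\|\hat x-x^*\|\ge b-\sqrt{12}=\big(\sqrt{1-\varepsilon}-\sqrt\varepsilon\big)R\ge(1-2\sqrt\varepsilon)R.\qquad\square$$

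Since $P_C=I$ in these instances, restoring the projection of [4] does not help. The theorem also covers varying weights, line searches, inertial terms and projections onto half-spaces built from earlier answers.

We turn to a method that attains the exponent $7/6$. It visits a grid of weights in order and carries its current point from one weight to the next.

**Algorithm 3.4** Given $n$ and $\varepsilon\in(0,1)$, set
$$m=\Big\lceil\Big(\frac{8\pi\sqrt n}\varepsilon\Big)^{2/3}\Big\rceil,\qquad k=\Big\lceil\frac{32n}{\varepsilon\sqrt m}\Big\rceil,\qquad\delta=\frac R{\sqrt m},$$
$$s=\frac{(1-\kappa)\varepsilon}{16},\qquad L=\Big\lceil\frac1s\log\frac4\varepsilon\Big\rceil,\qquad\nu_j=\sin^2\frac{\pi j}{2m}\quad(0\le j\le m).$$
Let $\mathcal H_jv$ be the point $v_k$ of Lemma 2.3 for $W=W_{\nu_j}$ and $v_0=v$. A *sweep* from $v\in C$ does the following for $j=1,\dots,m$ in turn.

(a) Compute $p=\mathcal H_{j-1}v$ and $q=\mathcal H_jp$. Call this round *successful* if $\|p-v\|\le\delta$ and $\|q-p\|\le\delta$.

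(b) Replace $v$ by $q$. If the round was successful, record $p_j=p$ and $q_j=q$ and pass to the next $j$. Otherwise return to (a).

The result $\Sigma(v)$ of the sweep is the first recorded point of largest norm. Compute
$$x_{l+1}=G_s\big(\Sigma(x_l)\big)\qquad(0\le l<L),$$
and return $\hat x=x_L$.

**Theorem 3.5** *Let $n>1/(1-\kappa)$ and $0<\varepsilon<1$. On every instance, Algorithm 3.4 returns a point $\hat x\in C$ with*
$$\|\hat x-x^*\|^2\le E_n+\varepsilon R^2.$$
*The number of evaluations is at most an absolute constant times*
$$\frac{\log(4/\varepsilon)}{(1-\kappa)\,\varepsilon^{7/3}}\;n^{7/6}.$$

*Proof* All iterates lie in $C$, since $S$ and $T_r$ take values in $C$.

Consider a sweep from a point $v$ with $\|v-x^*\|\le R$. By Lemma 2.3, no application of $\mathcal H_j$ increases the distance to $x^*$. Each unsuccessful round decreases the squared distance by more than $\delta^2/3=R^2/(3m)$. So there are at most $3m$ unsuccessful rounds, and the sweep uses at most $24mk$ evaluations. All recorded points lie within $\|v-x^*\|$ of $x^*$, and
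$$\|p_j-W_{\nu_{j-1}}p_j\|\le\frac{2\delta}k,\qquad\|q_j-W_{\nu_j}q_j\|\le\frac{2\delta}k,\qquad\|p_j-q_j\|\le\delta. \tag{3.15}$$

We claim that
$$\|x^*\|^2-\|\Sigma(v)\|^2\le E_n+\frac\varepsilon2R^2. \tag{3.16}$$
Take any pair $(t,\mu)$ occurring in the definition of $E_n$, and put $\tau=(1-\mu)t\ge1/n$. Let $y$ and $\beta$ be as in Proposition 3.1. Choose $j$ and $\theta\in[0,1]$ with $\mu=\theta\nu_{j-1}+(1-\theta)\nu_j$, and set
$$\ell=\theta(\mu-\nu_{j-1})=(1-\theta)(\nu_j-\mu).$$
Write $\mu=\sin^2\phi$ with $0<\phi<\pi/2$. The derivative of $\sin^2$ increases on $[0,\pi/4]$ and decreases on $[\pi/4,\pi/2]$. Hence
$$\ell\le\min\{\mu-\nu_{j-1},\ \nu_j-\mu\}\le\frac\pi{2m}\sin2\phi=\frac\pi m\sqrt{\mu(1-\mu)}.$$
As $\mu\|\beta\|^2\le tR^2$, it follows that
$$\ell\|\beta\|\le\frac{\pi\sqrt\tau R}m. \tag{3.17}$$

Apply (3.2) to $(x,\nu)=(p_j,\nu_{j-1})$ and to $(x,\nu)=(q_j,\nu_j)$. Add the two inequalities with coefficients $\theta$ and $1-\theta$. The left side of the sum is at least
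$$\frac\tau2\big((1-t)\|y\|^2-\|\Sigma(v)\|^2\big).$$
On the right side, the terms containing $\beta$ combine to $\ell\langle\beta,p_j-q_j\rangle$. By (1.4), $\|y-x^*\|\le R$, so $p_j$ and $q_j$ are within $2R$ of $y$. Using (3.15) and (3.17), we obtain
$$\begin{aligned}(1-t)\|y\|^2-\|\Sigma(v)\|^2&\le\frac2\tau\Big(\frac{4\delta R}k+\frac{\pi\sqrt\tau R\delta}m\Big)\\&\le\Big(\frac{8n}{k\sqrt m}+\frac{2\pi\sqrt n}{m^{3/2}}\Big)R^2\le\frac\varepsilon2R^2.\end{aligned}$$
Adding $E(t,\mu)$ to both sides and taking the infimum over $(t,\mu)$ proves (3.16).

Now put $a_l=\|x_l-x^*\|^2$. If $a_l\le R^2$, then (3.1) and $s\le1-\kappa$ give $a_{l+1}\le(1-s)a_l+sR^2\le R^2$. Thus the preceding estimates apply to every sweep, and $\|\Sigma(x_l)\|\le2R$. From (3.1) and (3.16),
$$a_{l+1}\le(1-s)a_l+s\Big(E_n+\frac\varepsilon2R^2+\frac\varepsilon4R^2\Big).$$
Since $E_n\ge0$ and $(1-s)^L\le\varepsilon/4$, we conclude that $a_L\le E_n+\varepsilon R^2$.

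The algorithm uses at most $L(24mk+2)$ evaluations, and
$$mk\le\frac{32n\sqrt m}\varepsilon+m=O\big(\varepsilon^{-4/3}n^{7/6}\big).$$
This gives the stated count. $\square$

**Corollary 3.6** *Let $H$ be infinite-dimensional, and fix $\kappa\in(0,1)$ and $R>0$. Consider the instances for which $E(t,\mu)\le R^2/25$ for some $t\in(0,1-\kappa)$ and $\mu\in(0,1)$ with $(1-\mu)t\ge1/n$. The least number of evaluations with which a deterministic method guarantees $\|\hat x-x^*\|\le R/2$ on these instances is $\Theta(n^{7/6})$ as $n\to\infty$. If such a pair $(t,\mu)$ is disclosed, then $O(n)$ evaluations suffice.*

*Proof* Theorem 3.3 with $\varepsilon=1/25$ gives the lower bound. Theorem 3.5 with $\varepsilon=1/5$ gives the upper bound. If the pair is known, iterate the right side of (1.2) $\lceil2n\rceil$ times from $x_0$. By (1.4), the resulting error is at most $\frac65e^{-2}R+\frac15R<R/2$. $\square$

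**Remark 3.7** The two theorems match in $n$ but not in their dependence on $\varepsilon$ and $\kappa$. The lower bound is proved only for deterministic methods, since the weight in Step 3 is chosen after the queries are known.
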